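# Trading Rounds for Labels in Active Learning of Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much interaction is needed to actively learn two-sided disjunctions, a class for which Balcan et al. (2013) showed that label queries can get around computational hardness. For targets with $k$ non-indicators and $T$ components, we prove that the optimal number of labels for error $\epsilon$ in $r\ge 2$ rounds of queries is $T+k+(\min\{k,T\}+k/r)/\epsilon$, up to logarithmic factors. A polynomial time algorithm attains this bound for every $r$ above a polylogarithmic threshold. We also show that, unless $\mathrm{NP}=\mathrm{RP}$, efficiently finding a fully compatible hypothesis from few labels takes nearly $k$ rounds.

## 1. Introduction

When labels come from human annotators or laboratory experiments, they are usually ordered in batches, and each batch takes time to return. An active learner therefore spends two resources: labels and rounds of interaction. An algorithm that saves labels only by waiting for each answer before choosing its next question may be of little use.

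Two-sided disjunctions (Balcan & Blum, 2005) are a basic model of how unlabeled data can reduce the need for labels. Each of $n$ variables is a positive indicator, a negative indicator, or one of $k$ non-indicators, and each example contains indicators of exactly one type. Balcan et al. (2013) gave an efficient active learner for this class that uses $O(T+k\log n+\frac k\epsilon\log\frac k\delta)$ labels. Here $T$ is the number of components that remain when the non-indicators are deleted from the graph of co-occurring variables. They also pointed out that queries get around the NP-hardness of finding a consistent hypothesis that is compatible with the unlabeled data. Their algorithm finds the non-indicators one at a time, and it can take $\Theta(k\log n)$ rounds.

In this paper we determine what those rounds are worth. We show that for every $r\ge2$, in sufficiently high dimension, the optimal number of labels for an $r$-round learner is

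$$T+k+\frac1\epsilon\left(\min\{k,T\}+\frac kr\right) \tag{1}$$

up to factors polylogarithmic in $n$. For instance, take $T=2$, $\epsilon=1/k$ and $n=k^4$. The earlier bound is then $\tilde O(k^2)$, while the optimum is $\tilde\Theta(k^2/r)$ for all $2\le r\le k$. Polylogarithmically many rounds do essentially no better than passive learning, and $k$ rounds give a quadratic saving.

Our main algorithm runs in polynomial time and attains (1) once $r$ exceeds a threshold of order $\log k\log n$. Its output is a two-sided disjunction that is correct and compatible on all but an $\epsilon$ fraction of the data. At the threshold it matches the earlier label bound, up to logarithmic factors, with $\log k$ in place of $k$ in the number of rounds. With $O(k\log n)$ rounds it replaces the term $\frac k\epsilon\log\frac k\delta$ by $\frac1\epsilon(\min\{k,T\}+\log\frac1\delta)$.

The computational benefit of queries behaves differently. Suppose the output must be compatible with *every* unlabeled example. Two rounds suffice if time is unlimited, and $O(k\log n)$ rounds suffice in polynomial time. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time learner succeeds in $k/(20\log n)$ rounds, even with $n/(20k)$ labels.

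**Discussion:** A natural way to save rounds is to label a random sample, find many disjoint paths between its positive and negative examples, and search all of them for non-indicators at once. Over $R$ such stages, some stage has at most $k/R$ paths, and hence a cut of size at most $k/R$. One would like to conclude that this cut generalizes from about $k/(R\epsilon)$ samples. Drawing a fresh sample for each stage gives the factor $R$ back, so the sample must be reused.

With a reused sample the conclusion is false. Consider $k$ groups of negative examples that share one negative indicator $v$, with each group tied to the positive examples by its own non-indicator. Once the non-indicators of the sampled groups have been found, $\{v\}$ is a cut of size one. Yet it places every unsampled group on the positive side.

Our main observation is that this failure can extend only one cut variable deep. A small cut can hide much of the data from the sample, but two *disjoint* small cuts cannot both hide the same large part of it. We therefore raise the capacity of a variable each time it is cut, so that no variable belongs to many cuts, and then take a vote.

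**Related work:** Learning the vertex labels of a graph is a special case of our problem. Use one example per vertex, one variable per edge, and one private variable per vertex; then $k$ is the number of cut edges. Random sampling followed by bisection of paths was analyzed for graphs by Afshani et al. (2007) and Dasarathy et al. (2015), and for hypergraphs by Chien et al. (2019). These algorithms are sequential. Their approach already gives the fully sequential end of our upper bound, up to logarithmic factors, so the main novelty here is the dependence on $r$. At the other extreme, Cesa-Bianchi et al. (2010) and John et al. (2026) choose a single batch of vertices.

Classification by minimum cuts is due to Blum & Chawla (2001), and Blum et al. (2004) vote over randomly perturbed cuts. Random samples that detect all small cuts were studied by Kleinberg (2000), Feige & Mahdian (2006) and Kleinberg et al. (2008). Our generalization argument belongs to this tradition, but it must avoid paying for the non-indicators that the sample itself helped to find. Our capacity update is a form of multiplicative reweighting, as in Clarkson (1995).

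For general classes with VC dimension $d$ and large star number, the bounds of Hanneke & Yang (2015) place the label complexity between roughly $1/\epsilon$ and $d/\epsilon$. Equation (1) gives a natural problem in which the number of rounds determines the position within this range. In contrast, few batches suffice for linear models under suitable noise conditions (Gentile et al., 2022). General methods for limiting adaptivity lose a factor that scales as the $r$-th root of the number of hypotheses (Ghuge et al., 2021), which here can be exponential in $k/r$. Our lower bounds on rounds use the familiar idea of pointer chasing (Nisan & Wigderson, 1993).

## 2. Preliminaries and Notation

We view an example $x\in\{0,1\}^n$, $n\ge2$, as the set of its variables that equal 1. A hypothesis is a pair $h=(h_+,h_-)$ of sets of variables, and it labels $x$ positive exactly when $x$ meets $h_+$. It is *compatible* with $x$ if $x$ meets exactly one of $h_+$ and $h_-$.

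The learner receives a multiset $U$ of unlabeled examples, called the *pool*. A hypothesis is *fully compatible* if it is compatible with every example of $U$. Labels $\ell(x)\in\{+,-\}$ are given by a fully compatible target $h^*$. The variables of $h^*_+$ and $h^*_-$ are the positive and negative *indicators*, and the others are *non-indicators*. Thus every example in $U$ contains an indicator, and all of its indicators have the type of its label.

We write $\mathsf{err}_U(h)$ for the fraction of $U$ that $h$ misclassifies, and we state all results on the pool. They carry over to a distribution $D$ in the usual way. Suppose $U$ consists of at least $\frac4\epsilon(n\ln4+\ln\frac1\delta)$ independent draws from $D$. By a Chernoff bound and a union bound over the $4^n$ hypotheses, with probability at least $1-\delta$ every hypothesis that is correct and compatible on a $1-\epsilon$ fraction of $U$ is so on a $1-2\epsilon$ fraction of $D$.

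We write $\log$ for $\log_2$ and $[b]$ for $\{1,\dots,b\}$.

### 2.1. The Commonality Graph

Let $V$ be the set of variables that appear in $U$. The *commonality graph* $G$ has vertex set $V$, and two variables are adjacent if some example of $U$ contains both. Let $S\subseteq V$ be the set of non-indicators. The learner is given numbers $k\ge1$ and $T$ such that $|S|\le k$ and $G\setminus S$ has at most $T$ components. Adjacent indicators have the same type, so each of these components has a single type.

Our first two algorithms begin by labeling $m$ independent uniform draws from $U$, which we call *seeds*. Let $V_+$ and $V_-$ be the sets of variables that appear in positive and in negative seeds. We use the following standard fact, which is a union bound over events of probability at most $e^{-\epsilon m}$.

**Lemma 1.** *Let $\mathcal F$ be a family of subsets of $U$ that may depend on $h^*$ but not on the seeds. If $m\ge\frac1\epsilon(\ln|\mathcal F|+\ln\frac1\delta)$, then with probability at least $1-\delta$, every member of $\mathcal F$ that contains no seed has at most $\epsilon|U|$ elements.*

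We also use the binary search of Balcan et al. (2013). Let $v_1,\dots,v_p$ be a path in $G$ from $V_+$ to $V_-$, possibly with $p=1$. Choose a positive seed $x_0\ni v_1$, a negative seed $x_p\ni v_p$, and examples $x_j\supseteq\{v_j,v_{j+1}\}$ for $0<j<p$. With at most $\lceil\log n\rceil$ successive queries we find a $j$ such that $x_{j-1}$ is positive and $x_j$ is negative. Both contain $v_j$, so $v_j\in S$. We call this procedure BinarySearch.

### 2.2. Rounds

In one *round*, the learner chooses a set of examples from $U$ and then receives all of their labels. Let $\Lambda(n,k,T,\epsilon,r)$ be the least $q$ for which some randomized learner does the following for every pool and target with these parameters: it uses at most $r$ rounds and $q$ labels, and with probability at least $2/3$ it outputs a classifier with $\mathsf{err}_U\le\epsilon$. This definition places no restriction on the running time or on the form of the classifier.

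## 3. Active Learning in Few Rounds

We first treat very small $r$ by exhaustive search, and then give the efficient algorithm that turns additional rounds into fewer labels.

### 3.1. Two Rounds with Unlimited Computation

**Theorem 1.** *There is a two-round learner that uses $O(T+\frac1\epsilon[k\log n+\log\frac1\delta])$ labels and outputs a fully compatible hypothesis $h$ such that $\mathsf{err}_U(h)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Label $m=\lceil\frac1\epsilon(k\ln(2n+2)+\ln\frac1\delta)\rceil$ seeds. Search for a set $S'$ of at most $k$ variables such that no example is contained in $S'$, the graph $G\setminus S'$ has at most $T$ components, and no component meets both $V_+$ and $V_-$. The set $S$ qualifies, so the search succeeds.

Give each component the label of a seed that meets it. If there is none, use the label of any example that meets it, queried in the second round. Let $h_\sigma$ be the union of the components labeled $\sigma$. Each example meets exactly one component, so $h$ is fully compatible and is correct on the seeds.

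A component disjoint from $S$ consists of indicators of one type, so all examples that meet it are classified correctly. The set of misclassified examples is therefore determined by $S'$ and the labels given to at most $k$ other components. It is one of at most $(n+1)^k2^k$ sets, and Lemma 1 applies. □

### 3.2. An Efficient Algorithm

Algorithm 1 maintains a set $Z$ of known non-indicators and an integer capacity $c(v)$ for each variable. A *packing* is a multiset of paths from $V_+$ to $V_-$ in $G\setminus Z$ that uses each variable $v$ at most $c(v)$ times. A *cut* is a subset of $V\setminus Z$ that meets every such path; it may contain variables of $V_+\cup V_-$. By the max-flow min-cut theorem, the largest size of a packing equals the least capacity of a cut, and both can be found in polynomial time.

The algorithm runs for $R$ stages. Each stage searches all paths of a maximum packing in parallel and raises the capacities on a minimum cut. At the end, the smallest cuts vote on the type of each variable. Define

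$$a=1+\lfloor\log_{4/3}(2k)\rfloor,\qquad s=\begin{cases}\lfloor 2k(2a+1)/R\rfloor&\text{if }R<k+2a+1,\\0&\text{otherwise,}\end{cases}$$

$$m=\left\lceil\frac1\epsilon\left(s\ln(4n+4)+\min\{2k,T\}+\ln\frac1\delta\right)\right\rceil .$$

---

**Algorithm 1** Learning by voting over cuts

**Input:** pool $U$, parameters $k,T,\epsilon,\delta$, number of stages $R\ge2a+1$

1. Draw and label $m$ seeds. Set $Z=\emptyset$ and $c(v)=2$ for all $v\in V$.
2. **for** $i=1,\dots,R$ **do**
   - Find a maximum packing and a minimum cut $K_i$ in $G\setminus Z$.
   - Run BinarySearch on all paths of the packing in parallel, and add the variables found to $Z$.
   - Set $c(v)=\lfloor 3c(v)/2\rfloor$ for each $v\in K_i$.
3. Let $I$ consist of the $2a+1$ indices $i$ with smallest $|K_i|$.
4. For $i\in I$ and $\sigma\in\{+,-\}$, let $A_i^\sigma$ be the union of the components of $G\setminus(Z\cup K_i)$ that meet $V_\sigma$.
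5. Set $h_\sigma=\{v: v\in A_i^\sigma\text{ for at least }a+1\text{ indices }i\in I\}$.
6. In parallel, for each component $Q$ of $G\setminus Z$ disjoint from $V_+\cup V_-$, query an example $x$ that meets $Q$, and add $Q$ to $h_{\ell(x)}$.

**Output:** the hypothesis $h=(h_+,h_-)$

---

Raising capacities can waste queries, since many paths may lead to the same non-indicator. The next lemma shows that the waste is only a constant factor. Let $\lambda_i$ be the number of paths in stage $i$, and let $K=\bigcup_{i\in I}K_i$. From now on $Z$ denotes the final value of that set. Note that $Z\subseteq S$.

**Lemma 2.** *We have $\sum_i\lambda_i\le4k$ and $|K|\le s$. Every variable belongs to at most $a$ of the cuts $K_1,\dots,K_R$.*

*Proof.* Let $\bar c$ denote the final capacities. The cut $K_i$ has capacity $\lambda_i$ when it is found, so stage $i$ raises the total capacity by at most $\lambda_i/2$. Charge each path to the variable that its search finds. A variable $v\in Z$ is charged in only one stage, and at most $\bar c(v)$ times. Hence

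$$\sum_i\lambda_i\le\sum_{v\in Z}\bar c(v)\le2k+\frac12\sum_i\lambda_i,$$

which gives $\sum_i\lambda_i\le4k$.

Capacities are at least 2, so $\sum_i|K_i|\le2k$. The $2a+1$ smallest cuts therefore have total size at most $2k(2a+1)/R$. Moreover, every stage with $K_i\ne\emptyset$ finds a new non-indicator, so at most $k$ cuts are nonempty. Thus $K=\emptyset$ when $R\ge k+2a+1$.

Finally, $\lfloor3c/2\rfloor\ge4c/3$ for all integers $c\ge2$. If a variable is cut for the $j$-th time in stage $i$, then $2(4/3)^{j-1}\le\lambda_i\le4k$, and so $j\le a$. □

We next describe the examples on which the vote can fail. Call $x\in U$ *settled* if it meets $h_{\ell(x)}$. Put $W=K\cup S$. Link two examples of $U$ if they share a variable outside $W$, and call the resulting connected classes *pieces*. Linked examples share an indicator, so each piece has a single label. A piece is *seeded* if it contains a seed, and it *touches* a variable if one of its examples contains that variable. For a fixed pool and target, the partition into pieces depends only on $K$. In particular, it does not depend on $Z$.

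**Lemma 3.** *No example of $U$ meets both $h_+$ and $h_-$. If $x$ is an unsettled example with label $\sigma$, then its piece $P$ has the following properties.*

1. *No variable outside $Z$ is touched both by $P$ and by a seeded piece with label $\sigma$.*
2. *$P$ is not seeded.*
3. *$P$ touches a variable of $W\setminus Z$.*

*Proof.* The variables of an example that lie outside $Z$ belong to one component of $G\setminus Z$. If Step 6 treats this component, then Step 5 gave none of them a type, and Step 6 gives them all the same type. Otherwise, suppose the example contains $u\in h_+$ and $v\in h_-$. Since $|I|=2a+1$, some $i\in I$ has both $u\in A_i^+$ and $v\in A_i^-$. As $u$ and $v$ are equal or adjacent, there is a path from $V_+$ to $V_-$ that avoids $Z\cup K_i$. This is impossible, because $K_i$ was a cut in stage $i$ and $Z$ has only grown since then.

For property 1, suppose that $v\notin Z$ is touched by $P$ and by a seeded piece $P'$ with label $\sigma$. Follow links in $P$ from $x$ to an example containing $v$. Then follow links in $P'$ from an example containing $v$ to a seed. The linking variables, with $v$ between the two parts, form a walk in $G$ from some $u\in x$ to $V_\sigma$. Every variable of this walk other than $v$ lies outside $W$. By Lemma 2, at least $a+1$ indices $i\in I$ have $v\notin K_i$. For each of them the walk avoids $Z\cup K_i$, so $u\in A_i^\sigma$. Hence $u\in h_\sigma$ and $x$ is settled, a contradiction.

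Property 2 follows by applying property 1 to any indicator of $x$.

For property 3, suppose that $P$ touches no variable of $W\setminus Z$. Let $Q$ be the component of $G\setminus Z$ that contains the indicators of $x$. If $P$ touches $u\in Q$, then $u\notin W$, so every example containing $u$ lies in $P$, and $P$ touches all neighbors of $u$. By induction along paths in $Q$, every example that meets $Q$ lies in $P$. By property 2 no seed meets $Q$. Step 6 therefore queries an example of $P$ and adds $Q$ to $h_\sigma$. This settles $x$, again a contradiction. □

**Theorem 2.** *Let $r\ge(2a+1)\lceil\log n\rceil+2$ and $R=\lfloor(r-2)/\lceil\log n\rceil\rfloor$. Algorithm 1 runs in polynomial time, uses at most $r$ rounds, and makes*

$$O\left(T+k\log n+\frac1\epsilon\left[\min\{k,T\}+\frac{k\log(2k)\log^2n}{r}+\log\frac1\delta\right]\right)$$

*label queries. With probability at least $1-\delta$, its output is correct and compatible on all but an $\epsilon$ fraction of $U$. If $r\ge(k+2a+1)\lceil\log n\rceil+2$, then the term containing $r$ can be omitted and the output is always fully compatible.*

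*Proof.* We first bound the number of unsettled examples, then treat full compatibility, and finally count queries and rounds.

**Generalization Error:** By the first claim of Lemma 3, $h$ is correct and compatible on every settled example. We will place the unsettled examples inside a set that contains no seed and belongs to a small family fixed in advance. We give two such families.

For a set $K'$ of at most $s$ variables and sets $Y_+,Y_-\subseteq K'\cup S$, form the pieces with respect to $K'\cup S$. Let $F(K',Y_+,Y_-)$ be the union of the positive pieces that touch $Y_+$ and the negative pieces that touch $Y_-$. These sets form a family $\mathcal F_1$ of size at most $(n+1)^s4^{s+k}$, which does not depend on the seeds.

In a run of the algorithm, let $Y_\sigma$ be the set of variables of $W$ that no seeded piece with label $\sigma$ touches. Then $F(K,Y_+,Y_-)$ contains no seed, and it belongs to $\mathcal F_1$ by Lemma 2. By properties 1 and 3 of Lemma 3, it contains every unsettled example.

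The second family avoids the factor $4^k$. A member of $\mathcal F_2$ is the union of a set $F(K',Y_+,Y_-)$ with $Y_+,Y_-\subseteq K'$ and the set of examples meeting some chosen components of $G\setminus S$. Thus $|\mathcal F_2|\le(n+1)^s4^s2^T$. In a run of the algorithm, take $F(K,Y_+\cap K,Y_-\cap K)$ and choose the components that no seed meets. This member of $\mathcal F_2$ contains no seed. To see that it contains each unsettled example $x$, let $P$ be the piece of $x$ and consider two cases.

- Suppose $P$ touches a variable of $K\setminus S$. That variable is outside $Z$, so by property 1 it lies in $Y_{\ell(x)}\cap K$.
- Otherwise every indicator touched by $P$ lies outside $W$. Let $Q$ be the component of $G\setminus S$ containing the indicators of $x$. The induction used for property 3 shows that every example meeting $Q$ lies in $P$. By property 2, no seed meets $Q$, so $Q$ is a chosen component.

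The smaller of the two families has at most $(4n+4)^s2^{\min\{2k,T\}}$ members. By Lemma 1 and the choice of $m$, with probability at least $1-\delta$ there are at most $\epsilon|U|$ unsettled examples.

**Full Compatibility:** If $R\ge k+2a+1$, then $s=0$ and $K=\emptyset$. Steps 5 and 6 then place every variable of $V\setminus Z$ in $h_+$ or $h_-$. Every example contains such a variable, since it contains an indicator, and no example meets both sets.

**Query Complexity and Running Time:** Steps 1 and 6 take one round each, and each stage takes at most $\lceil\log n\rceil$ rounds. By Lemma 2 the stages use at most $4k\lceil\log n\rceil$ labels in total. Every variable is an indicator or is adjacent to one, so every component of $G\setminus Z$ contains a component of $G\setminus S$. Hence Step 6 uses at most $T$ labels.

The total is at most $m+4k\lceil\log n\rceil+T$, and the stated bound follows from $s=O(k\log(2k)\log n/r)$. Each stage requires one maximum flow computation, and stages after the first $k+2a+1$ change nothing and can be skipped. □

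## 4. Lower Bounds

To force many rounds, we make the negative examples trace a long, thin path through a much larger positive region. A learner can find a point of the path by chance, at a cost of about $1/\epsilon$ labels. It can also follow the path from a known point cheaply, but only for a short distance in each round.

We use the following encoding both here and in Section 5. Let $\Gamma$ be a graph of maximum degree at most 4. Introduce a variable $o$, two variables $u$ and $g_u$ for each node $u$, and a variable $f$ for each edge $f$. The pool $U(\Gamma)$ consists of $\{o\}$ and, for each node $u$, the examples

$$\{u\},\qquad\{u,g_u\},\qquad\{g_u,o\},\qquad\{u,f\}\ \text{ for each edge }f\text{ at }u.$$

If $\Gamma$ has $\nu$ nodes, this uses at most $4\nu+1$ variables.

For a set $\pi$ of nodes, define the target $h^\pi$ as follows. The negative indicators are the nodes of $\pi$ and the edges with both ends in $\pi$. The non-indicators are the variables $g_u$ with $u\in\pi$ and the edges with exactly one end in $\pi$. All other variables are positive indicators.

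This target is fully compatible, and an example is negative exactly when it contains a node of $\pi$. There are at most $5|\pi|$ non-indicators, and exactly $|\pi|$ if $\Gamma$ has no edges. The positive indicators form one component, connected through $o$. The negative components correspond to the components of $\Gamma[\pi]$.

**Theorem 3.** *For $k,r\ge1$, $T\ge2$, $\epsilon\le1/64$ and $n\ge T+k/\epsilon^2$,*

$$\Lambda(n,k,T,\epsilon,r)=\Omega\left(T+k\log\frac1\epsilon+\frac{\min\{k,T\}}\epsilon+\frac{k}{r\epsilon\log(1/\epsilon)}\right).$$

*Proof.* It suffices to prove each term separately. In each case we fix a pool and draw the target at random. By averaging, we may assume that the learner is deterministic, makes at most $q$ queries, and succeeds with probability at least $2/3$. Let $w=2^d$ be the largest power of two not exceeding $1/(8\epsilon)$. Then $w\ge8$ and $w>1/(16\epsilon)$.

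**The Hidden Path:** Let $b=\lfloor k/(5(2d+1))\rfloor$, and assume for now that $b\ge1$. The graph $\Gamma$ has $b$ *levels*, each with $w$ *cells*. Cell $(j,p)$ consists of a node, called its *port*, that is the common root of a left and a right complete binary tree of depth $d$. The leaves of each tree are indexed by $[w]$. For $j<b$ and $p,p'\in[w]$, join leaf $p'$ of the right tree of $(j,p)$ to leaf $p$ of the left tree of $(j+1,p')$.

Take the pool $U(\Gamma)$, and duplicate the singleton examples of the ports equally often until they make up at least half of it. The number of variables is at most $16bw^2+1\le n$.

Draw $p_1,\dots,p_b$ independently and uniformly from $[w]$. Let $\pi$ be the path that joins the ports of $(1,p_1),\dots,(b,p_b)$ through these cells. It has at most $b(2d+1)$ nodes, so $h^\pi$ has at most $k$ non-indicators and two components.

Call a level *solved* if the output labels all of its $w$ port singletons correctly. Each of these singletons makes up at least a $1/(2bw)$ fraction of the pool. An output with error at most $\epsilon$ therefore leaves at most $2bw\epsilon\le b/4$ levels unsolved. The expected number of solved levels is thus at least $\frac23\cdot\frac{3b}4=\frac b2$.

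**Progress per Round:** A node of cell $(j,p)$ can lie on $\pi$ only if $p_j=p$. In that case, its membership is determined by $p_{j-1}$ and $p_{j+1}$, where these exist. We may therefore replace each query by a more informative *probe* $(j,p)$, which *hits* if $p_j=p$ and *misses* otherwise. We reveal the outcomes of a round's probes one at a time. At the end of the round, we disclose $p_{j-1}$ and $p_{j+1}$ for each level $j$ that was hit.

A level becomes *known* when it is hit or its value is disclosed. It is *discovered* if it first becomes known through a hit. It becomes *heavy* once $w/2$ probes to it have missed. At most $2q/w$ levels ever become heavy.

Every piece of information revealed has the form $p_j=p$ or $p_j\ne p$. Given the history, the value of an unknown level is therefore uniform over its values not yet probed. A probe to a level that is neither known nor heavy thus hits with probability at most $2/w$. Adding the heavy levels, the expected number of discovered levels is at most $4q/w$.

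A level hit in round $t$ is either discovered in that round or was known when the round began. By induction, every level known after round $t$ is within distance $t$ of a discovered level. The expected number of levels that end up known or heavy is therefore at most

$$(2r+1)\frac{4q}w+\frac{2q}w\le\frac{14rq}w .$$

Given the history, each other level is solved with probability at most $2/w\le1/4$. Hence $b/2\le b/4+14rq/w$, and

$$q\ge\frac{bw}{56r}=\Omega\left(\frac{k}{r\epsilon\log(1/\epsilon)}\right).$$

If $b=0$, this term is $O(1/\epsilon)$ and follows from the next part.

**Hidden Components:** Repeat the construction with $b=\min\{k,T-1\}$, keeping only the ports and no edges, and let $\pi$ consist of the $b$ chosen ports. The target has $b\le k$ non-indicators and $b+1\le T$ components. No disclosures are needed, so the expected number of known or heavy levels is at most $6q/w$, for any number of rounds. Thus $q\ge bw/24=\Omega(\min\{k,T\}/\epsilon)$.

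**Counting Bounds:** The learner has at most $2^q$ possible outputs. If the target is uniform over $N$ choices and no classifier is within error $\epsilon$ of more than $M$ of them, then $2^qM\ge2N/3$.

For the term $T$, take $T$ singleton examples with arbitrary labels. Then $N=2^T$ and $M\le\sum_{i\le T/64}\binom Ti\le2^{T/8}$, so $q=\Omega(T)$.

For the remaining term, let $t=\lfloor1/\epsilon\rfloor-2$. Take the examples $\{v_{j,i-1},v_{j,i}\}$ for $j\in[k]$ and $i\in[t]$, together with $\{o_+,v_{1,0},\dots,v_{k,0}\}$ and $\{o_-,v_{1,t},\dots,v_{k,t}\}$. There are at most $k/\epsilon$ examples. For $p\in\{0,\dots,t\}^k$, make $v_{j,i}$ a positive indicator if $i<p_j$, a non-indicator if $i=p_j$, and a negative indicator if $i>p_j$. Make $o_+$ positive and $o_-$ negative.

Each such target has $k$ non-indicators and two components, and targets $p$ and $p'$ disagree on $\|p-p'\|_1$ examples. Two targets within error $\epsilon$ of the same classifier satisfy $\|p-p'\|_1\le2k$, so $M\le2^k\binom{3k}k\le16^k$. Since $N=(t+1)^k$ and $t+1\ge63$, we get $q=\Omega(k\log\frac1\epsilon)$. □

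**Corollary 1.** *Let $B$ be the quantity in (1). For $r\ge2$, under the assumptions of Theorem 3,*

$$\Omega(B/\log n)\le\Lambda(n,k,T,\epsilon,r)\le O(B\log^3n).$$

*Proof.* The assumptions give $k\le n$ and $1/\epsilon\le n$. The lower bound follows from Theorem 3, and the upper bound follows from Theorem 2 whenever that theorem applies. For smaller $r$ we have $r=O(\log^2n)$, and Theorem 1 gives the upper bound. □

## 5. Finding a Fully Compatible Hypothesis

Algorithm 1 guarantees full compatibility only when it has about $k\log n$ rounds. We now show that an efficient learner cannot do much better unless it uses very many labels. We first note that about $n$ labels do suffice, by a sampling argument in the style of Clarkson (1995).

**Theorem 4.** *There is a polynomial time learner that uses $O(\log n)$ rounds and $O(n+k\log n)$ labels and, with probability at least $2/3$, outputs a fully compatible hypothesis $h$ with $\mathsf{err}_U(h)=0$.*

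*Proof.* In the first round, label one example containing each variable. At any time, let $h_\sigma$ be the set of variables seen only in examples labeled $\sigma$. It contains all indicators of type $\sigma$. Call an edge of $G$ between $h_+$ and $h_-$ a *conflict*. When no conflicts remain, $h$ is fully compatible and correct on $U$.

In each later round, draw $k+\lceil\log n\rceil+3$ conflicts independently and uniformly. For each one, label an example containing both of its ends, which eliminates that conflict. The set of surviving conflicts is determined by which non-indicators have left $h_+\cup h_-$. It is therefore one of at most $2^k$ sets, and it contains no drawn conflict. By a union bound, more than half of the conflicts survive with probability at most $1/(8n)$. There are fewer than $n^2$ conflicts initially, so with probability at least $2/3$ none remain after $\lceil2\log n\rceil$ such rounds. □

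For the lower bound, we place a copy of an NP-hard instance at every possible end of a hidden path. Full compatibility forces a hypothesis to solve one of the copies. The labels reveal a solution only at the true end, which a learner with few rounds cannot reach.

**Theorem 5.** *Fix $\gamma\in(0,1/2)$, and consider instances with $k=\lfloor n^\gamma\rfloor$ and $T=2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time learner does the following for all large $n$: it uses at most $k/(20\log n)$ rounds and $n/(20k)$ labels, and with probability at least $2/3$ it outputs a fully compatible hypothesis $h$ with $\mathsf{err}_U(h)\le1/4$.*

*Proof.* We reduce from the NP-complete problem Set Splitting (Garey & Johnson, 1979). Given a family $\mathcal E$ of subsets of $[t]$, it asks for a set $X\subseteq[t]$ such that every $E\in\mathcal E$ meets both $X$ and its complement.

**The Pool:** Choose a large $n$, polynomial in $t$, with $k\ge2t$. Let $r=\lfloor k/(20\log n)\rfloor$, let $w=2^d$ be the largest power of two not exceeding $n/(2k)$, and let $N=(r+1)d$. For large $n$ we have $N+1\le k/10$.

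The graph $\Gamma$ has a node $(i,y)$ for each layer $i\in\{0,\dots,N\}$ and each $y\in\{0,1\}^d$. For $i<N$, this node has two *outgoing* edges, to $(i+1,y_2\cdots y_d0)$ and $(i+1,y_2\cdots y_d1)$. Let $u_0=(0,0^d)$. Start from $U(\Gamma)$ and make the following additions.

- For each node $u$ outside the last layer, add the example consisting of its two outgoing edges.
- For each node $u$ in the last layer and each $i\in[t]$, add variables $\alpha_{u,i},\beta_{u,i}$ and the examples $\{u,\alpha_{u,i}\}$, $\{\alpha_{u,i},\beta_{u,i}\}$ and $\{\beta_{u,i},o\}$.
- For each node $u$ in the last layer and each $E\in\mathcal E$, add the examples $\{\alpha_{u,i}:i\in E\}$ and $\{\beta_{u,i}:i\in E\}$.

Finally, duplicate $\{o\}$ and $\{u_0\}$ until each makes up at least a third of the pool. Every example other than $\{o\}$ was introduced for one node, and we say that it *belongs* to that node. The number of variables is at most $1+4(N+1)w+2tw\le2kw\le n$.

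**From a Splitting to Targets:** Suppose that $X$ is a splitting. For $z\in\{0,1\}^N$, let $\pi$ be the path whose node in layer $i$ is given by the last $d$ bits of $0^dz_1\cdots z_i$. Let $u^*$ be its last node. Extend $h^\pi$ as follows. For $i\in X$, make $\alpha_{u^*,i}$ negative and $\beta_{u^*,i}$ a non-indicator. For $i\notin X$, make $\alpha_{u^*,i}$ a non-indicator and $\beta_{u^*,i}$ positive. Make all other new variables positive.

The new examples belonging to $u^*$ are compatible because $X$ is a splitting. Those belonging to other last-layer nodes contain only positive indicators. The outgoing edges of a node on $\pi$ are a negative indicator and a non-indicator. The outgoing edges of a node off $\pi$ include no negative indicator, and at least one is positive because $\pi$ has only one node per layer.

The target is therefore fully compatible. It has two components and at most $5(N+1)+t\le k$ non-indicators. Every example belonging to a node off $\pi$ is positive.

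**From a Hypothesis to a Splitting:** Let $h$ be fully compatible, with error at most $1/4$ on such a target. It must label $\{o\}$ and $\{u_0\}$ correctly, so $o\in h_+$ and $u_0\in h_-$.

Suppose $u\in h_-$ is a node outside the last layer. Neither outgoing edge of $u$ is in $h_+$, so one of them is in $h_-$. The other end $u'$ of this edge is then not in $h_+$, and the example $\{u'\}$ forces $u'\in h_-$. By induction, some last-layer node $u$ lies in $h_-$.

For this $u$, no $\alpha_{u,i}$ is in $h_+$ and no $\beta_{u,i}$ is in $h_-$. Thus for each $i$, exactly one of $\alpha_{u,i}\in h_-$ and $\beta_{u,i}\in h_+$ holds. The two examples for each $E\in\mathcal E$ show that both alternatives occur in $E$. Hence $\{i:\alpha_{u,i}\in h_-\}$ is a splitting.

**Simulating the Labels:** Draw $z$ uniformly and run the learner on the pool, stopping it if it exceeds its budgets. In round $j$, answer truthfully on $\{o\}$ and on examples belonging to layers $0,\dots,jd$, and answer "positive" on all others. Since $rd<N$, this requires no knowledge of $X$.

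Suppose a splitting exists. In the simulation, the queries of round $j$ depend on $z$ only through its first $(j-1)d$ bits. Whether a node in a layer $i>jd$ lies on $\pi$ is determined by the bits $z_{i-d+1},\dots,z_i$, all of which come later. Each answer is therefore wrong with probability at most $1/w$.

There are at most $n/(20k)<w/5$ queries, so with probability at least $4/5$ the simulation coincides with a true run. It thus produces a splitting with probability at least $2/3-1/5$. A splitting can be verified, so Set Splitting is in RP. □

The theorem fails if any one of its four restrictions is removed. Theorem 1 solves the task without the limit on time, and Theorem 4 solves it without the limit on labels. Theorem 2 solves it either with $O(k\log n)$ rounds or with compatibility required on only a $1-\epsilon$ fraction of the pool, for any constant $\epsilon>0$.

## 6. Discussion

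Interaction helps with two-sided disjunctions in two different ways. The statistical benefit is gradual: $r$ rounds divide the cost $k/\epsilon$ of the non-indicators by about $r$, until the other terms of (1) take over. The computational benefit of reaching full compatibility is abrupt: with a small label budget, it is unavailable until the number of rounds is within logarithmic factors of $k$.

Our bounds match up to constant factors when rounds are plentiful and $n$ is polynomial in $1/\epsilon$, but in general they differ by logarithmic factors. We have not determined the exact power of the logarithm in the term $k/(r\epsilon)$, or whether the trade-off can be made independent of $n$. For $r$ below the threshold of Theorem 2, our upper bound uses exhaustive search.

We have also assumed noiseless labels. If each query is flipped independently with probability $\eta<1/2$, then repeating each of the $q$ queries $O(\log(q/\delta)/(1-2\eta)^2)$ times within its round recovers our upper bounds with no extra rounds. It would be interesting to know the trade-off when the noise is persistent, so that repetition does not help.
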